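\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bR}{\bar R}

\begin{document}
\title{A Short Proof that Policy Optimization Finds the Nash Equilibrium of Regularized General-Sum LQ Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zaman, Aggarwal, Bastopcu and Ba\c{s}ar showed that a receding-horizon policy optimization algorithm converges linearly to the Nash Equilibrium (NE) of an $N$-agent linear-quadratic game with enough relative entropy regularization. We give a short, self-contained proof of this theorem. Subtracting the equilibrium equation from the update yields an exact identity for the error of each iterate, and the theorem follows by summing a geometric series. The proof needs no auxiliary game and no intermediate equilibria. It also works under a weaker condition on the regularization, one that does not involve the target accuracy.
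\end{abstract}

\section{Introduction}
Linear-Quadratic (LQ) problems are a standard test for Policy Optimization (PO). With one agent, policy gradient methods converge globally \cite{fazel}. In general-sum games they can fail even near a Nash Equilibrium (NE) \cite{mazumdar}, and positive results assume more, such as sufficient noise \cite{hambly} or diagonal dominance \cite{mftg}.

Zaman, Aggarwal, Bastopcu and Ba\c{s}ar \cite{source} obtain convergence from a relative entropy penalty of weight $\tau$. Their algorithm moves backward in time and performs $L$ rounds of best responses at each stage. Their main result \cite[Theorem IV.2]{source} states that $L=\Os(\log(1/\epsilon))$ rounds bring the output within $\Os(\epsilon)$ of the NE, provided that
\begin{align}
\tau>2\gamma_B^2(\gamma_P^*+c\epsilon)(N-1). \label{eq:old}
\end{align}
Here $\gamma_B$ and $\gamma_P^*$ are the largest norms of the input matrices and of the equilibrium Riccati matrices, and $c\ge0$ depends on the model. The purpose of this paper is a simpler proof of that result.

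\textbf{Literature Review:}
The proof in \cite{source}, the only earlier one we know, shows that the inner loop is a contraction, passes to an auxiliary game without entropy, and invokes the error-accumulation theorem of \cite{mftg}. That theorem is proved by introducing, at every stage, the equilibrium of the game in which the later policies are frozen at their inexact values. These ``local NE'' must be shown to exist and be unique. The output is then compared with them, they are compared with the true NE, and the associated value matrices are tracked backward in time. Intermediate solutions of this kind also underlie the analyses in \cite{rhpg,robust}. Recent related work treats the sensitivity of the NE to the dynamics \cite{ren} and infinite-horizon gradient flows \cite{thommes}.

Several of our ingredients are borrowed. The algorithm and the norm estimate for the coupling between agents come from \cite{source}. Backward induction on the error is used in \cite{rhpg,mftg}. For one agent, our identity \eqref{eq:identity} reduces to a gain perturbation formula found in \cite[(A.3)]{rhpg}. Measuring a perturbed iteration against the unperturbed fixed point is a classical device of numerical analysis \cite{ostrowski}. The Gaussian form of the NE appears in \cite{mehr,lidard,source} and rests on standard dynamic programming \cite{basar}. We prove everything that we use.

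\textbf{Contributions:}
\begin{enumerate}
\item We compare each iterate directly with the true NE. One identity (Lemma \ref{lem:step}) accounts both for the contraction within a stage and for the error inherited from later stages. It replaces the contraction lemma, the auxiliary game and the appeal to \cite{mftg}.
\item We deduce the main theorem of \cite{source}, with an explicit linear rate and without the margin $c\epsilon$ in \eqref{eq:old} (Theorem \ref{thm:main}).
\end{enumerate}

\textbf{Notation:}
We write $[N]=\{1,\ldots,N\}$, $\Ns(v,\Sigma)$ for a Gaussian law, and $\KL$ for relative entropy. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. It is submultiplicative. If $H\succeq hI$ with $h>0$, then $\|H^{-1}X\|\le\|X\|/h$, and likewise for multiplication on the right.

\section{Problem Formulation}
We use the model of \cite{source}, with the standard normal priors for which its algorithm is defined. The state $x_t\in\RR^m$ and the actions $u^i_t\in\RR^p$ satisfy
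\begin{align*}
x_{t+1}=A_tx_t+\sum_{i\in[N]}B^i_tu^i_t+\omega_t,\qquad 0\le t<T,
\end{align*}
where the $\omega_t$ are independent centered Gaussian vectors, possibly degenerate. Agent $i$ draws $u^i_t$ from a law $\pi^i_t$ that may depend on the states so far and on its own past actions. The agents randomize independently. The cost of agent $i$ starting from $x_t=x$ is
\begin{align*}
J^i_t(x,\pi)=\EE\Big[&\sum_{s=t}^{T-1}\Big(x_s^\top Q^i_sx_s+(u^i_s)^\top R^i_su^i_s\\
&+\tau\KL\big(\pi^i_s\,\|\,\Ns(0,I)\big)\Big)+x_T^\top Q^i_Tx_T\Big],
\end{align*}
with $Q^i_s\succeq0$, $R^i_s\succ0$ and $\tau>0$. Every term is nonnegative.

\begin{definition}
A joint policy $\pi^*$ with finite costs, in which each $\pi^{i*}_t$ depends only on $x_t$, is a \emph{feedback NE} if
\[
J^i_t(x,\pi^*)\le J^i_t(x,\pi^i,\pi^{-i*})
\]
for all $i,t,x$ and all policies $\pi^i$, including history-dependent ones.
\end{definition}

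These are the equilibria that \cite{source} characterizes through the Hamilton--Jacobi--Isaacs equations, and uniqueness below refers to this class. The case $t=0$ is the inequality of \cite[Definition II.1]{source}.

\section{Nash Equilibrium Characterization}
This section recovers the known description of the NE, so that the paper is self-contained. The convergence argument itself uses only \eqref{eq:lyap}, \eqref{eq:H}, \eqref{eq:riccati} and Assumption \ref{asm}.

A linear Gaussian policy $S^i_t=(K^i_t,\Sigma^i_t)$, with $\Sigma^i_t\succ0$, plays $\Ns(K^i_tx_t,\Sigma^i_t)$. Set $\bR^i_t=R^i_t+\frac\tau2I$, and let
\[
h=\min_{i,t}\lambda_{\min}(\bR^i_t)>\tau/2 .
\]
For any gains $K^i_t$, put $F_t=A_t+\sum_jB^j_tK^j_t$ and $P^i_T=Q^i_T$, and define
\begin{align}
P^i_t&=Q^i_t+(K^i_t)^\top\bR^i_tK^i_t+F_t^\top P^i_{t+1}F_t\succeq0, \label{eq:lyap}\\
H^i_t&=\bR^i_t+(B^i_t)^\top P^i_{t+1}B^i_t\succeq hI. \label{eq:H}
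\end{align}
The relative entropy of $\Ns(Kx,\Sigma)$ with respect to $\Ns(0,I)$ is $\frac12\|Kx\|^2$ plus a term free of $x$. Hence, by backward induction, the cost $J^i_t$ of a linear Gaussian joint policy is $x^\top P^i_tx$ plus a constant.

\begin{lemma}\label{lem:br}
Let all agents use linear Gaussian policies after time $t$. Suppose that $x_t=x$ and that the actions $u^j_t$, $j\ne i$, have means $v^j$ and finite second moments. Then the unique law of $u^i_t$ that minimizes $J^i_t$ is $g=\Ns(v^i,\frac\tau2(H^i_t)^{-1})$, where
\begin{align}
H^i_tv^i=-(B^i_t)^\top P^i_{t+1}\Big(A_tx+\sum_{j\ne i}B^j_tv^j\Big). \label{eq:br}
\end{align}
\end{lemma}
\begin{proof}
A law $\nu$ of finite cost has a density and a finite second moment. Expand $\EE[x_{t+1}^\top P^i_{t+1}x_{t+1}]$ and complete the square. Up to terms independent of $\nu$, the cost is
\[
\EE_{u\sim\nu}\big[(u-v^i)^\top H^i_t(u-v^i)+\tau\log\nu(u)\big].
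\]
This is $\tau\KL(\nu\,\|\,g)$ plus a constant, so it is least exactly at $\nu=g$.
\end{proof}

Let a star mark the matrices built from gains $K^{i*}_t$. The equilibrium equations for $S^*=(K^*,\Sigma^*)$ are
\begin{align}
\bR^i_tK^{i*}_t=-(B^i_t)^\top P^{i*}_{t+1}F^*_t,\quad
\Sigma^{i*}_t=\tfrac\tau2(H^{i*}_t)^{-1}. \label{eq:riccati}
\end{align}
Adding $(B^i_t)^\top P^{i*}_{t+1}B^i_tK^{i*}_t$ to both sides of the first equation shows that it is \eqref{eq:br} with $v^j=K^{j*}_tx$ for all $j$ and $x$. Thus \eqref{eq:riccati} is the policy formula \cite[(11)]{source}, and inserting it in \eqref{eq:lyap} gives the coupled Riccati equations \cite[(9)]{source}.

\begin{theorem}\label{thm:ne}
Every solution $S^*$ of \eqref{eq:riccati} is a feedback NE.
\end{theorem}
\begin{proof}
Let the agents $j\ne i$ follow $S^*$. By Lemma \ref{lem:br}, for any history and any choice of agent $i$, the conditional expectation of its stage-$t$ cost plus $J^i_{t+1}(x_{t+1},S^*)$ is at least $J^i_t(x_t,S^*)$. Iterating up to time $T$ gives $J^i_t(x,S^*)\le J^i_t(x,\pi^i,S^{-i*})$.
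\end{proof}

As in \cite{source}, the hypothesis is a condition on a solution of the Riccati equations. Put $\gamma_B=\max_{i,t}\|B^i_t\|$, $\gamma^*_P=\max_{i,t}\|P^{i*}_t\|$ and $a=(N-1)\gamma_B^2/h$.

\begin{assumption}\label{asm}
$S^*$ solves \eqref{eq:riccati}, and $a\gamma^*_P<1$.
\end{assumption}

This is weaker than \eqref{eq:old}, which gives $a\gamma^*_P<\tau/(2h)<1$ even when $c=0$.

\begin{lemma}\label{lem:unique}
Under Assumption \ref{asm}, $S^*$ is the only feedback NE.
\end{lemma}
\begin{proof}
Suppose that a feedback NE agrees with $S^*$ after time $t$, and fix $x_t=x$. Its actions have finite second moments because its costs are finite. By Lemma \ref{lem:br} they have laws $\Ns(v^i,\Sigma^{i*}_t)$, with means satisfying \eqref{eq:br}. So the vectors $d^i=v^i-K^{i*}_tx$ satisfy
\[
H^{i*}_td^i=-(B^i_t)^\top P^{i*}_{t+1}\sum_{j\ne i}B^j_td^j .
\]
This gives $\sum_i\|d^i\|\le a\gamma^*_P\sum_i\|d^i\|$, so every $d^i$ vanishes. Backward induction on $t$ finishes the proof.
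\end{proof}

\section{Policy Optimization (PO) \& Non-Asymptotic Analysis}
Algorithm \ref{alg} is the algorithm of \cite{source}. Its update $S_t\mapsto S'_t$ is the simultaneous best response
\begin{align}
\begin{split}
H^i_tK^{i\prime}_t&=-(B^i_t)^\top P^i_{t+1}\Big(A_t+\sum_{j\ne i}B^j_tK^j_t\Big),\\
\Sigma^{i\prime}_t&=\tfrac\tau2(H^i_t)^{-1},\qquad i\in[N].
\end{split}\label{eq:update}
\end{align}
The matrices $P^i_{t+1}$ and $H^i_t$ depend only on the gains after time $t$, so they stay fixed during the inner loop. Errors are measured in the norm $\|S_t\|_\square=\sum_i(\|K^i_t\|+\|\Sigma^i_t\|)$.

\begin{algorithm}[t]
\caption{Receding-horizon PO \cite{source}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=T-1,\ldots,0$}
\STATE Compute $P^i_{t+1}$ and $H^i_t$ from the gains already found, using \eqref{eq:lyap}--\eqref{eq:H}.
\STATE Starting from $S_t=0$, apply \eqref{eq:update} $L$ times.
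\ENDFOR
\STATE \textbf{Return} $(S_t)_{0\le t<T}$.
\end{algorithmic}
\end{algorithm}

The next lemma measures one update against the true NE, however inexact the later gains may be.

\begin{lemma}\label{lem:step}
Let $S^*$ solve \eqref{eq:riccati}. Fix $t$ and arbitrary gains after time $t$. Put $b=N\gamma_B\|F^*_t\|/h$ and
\[
\eta=\max_i\|P^i_{t+1}-P^{i*}_{t+1}\|,\quad e(K_t)=\sum_i\|K^i_t-K^{i*}_t\|.
\]
Then the update \eqref{eq:update} satisfies
\begin{align}
e(K'_t)&\le a(\gamma^*_P+\eta)\,e(K_t)+b\eta, \label{eq:K}\\
\|\Sigma^{i\prime}_t-\Sigma^{i*}_t\|&\le\gamma_B^2\eta/h. \label{eq:Sigma}
\end{align}
\end{lemma}
\begin{proof}
Drop the time indices, so that $P^i$ means $P^i_{t+1}$, and let $D^i=\sum_{j\ne i}B^j(K^j-K^{j*})$. The update \eqref{eq:update} and the equilibrium equation \eqref{eq:riccati} can be written as
\begin{align*}
H^iK^{i\prime}&=(B^i)^\top P^iB^iK^{i*}-(B^i)^\top P^i(F^*+D^i),\\
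H^iK^{i*}&=(B^i)^\top P^iB^iK^{i*}-(B^i)^\top P^{i*}F^*.
\end{align*}
Their difference is
\begin{align}
H^i(K^{i\prime}-K^{i*})=-(B^i)^\top\big[P^iD^i+(P^i-P^{i*})F^*\big]. \label{eq:identity}
\end{align}
Multiply by $(H^i)^{-1}$, take norms and sum over $i$. Since $H^i\succeq hI$, $\|P^i\|\le\gamma^*_P+\eta$ and $\sum_i\|D^i\|\le(N-1)\gamma_Be(K)$, we get \eqref{eq:K}. The bound \eqref{eq:Sigma} follows from $\tau/2<h$ and
\[
\Sigma^{i\prime}-\Sigma^{i*}=\tfrac\tau2(H^i)^{-1}(B^i)^\top(P^{i*}-P^i)B^i(H^{i*})^{-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{asm} hold and let $a\gamma^*_P<\rho<1$. There is a constant $C$, depending only on the game and on $\rho$, such that for every $L\ge1$ the output of Algorithm \ref{alg} satisfies
\[
\sum_{t=0}^{T-1}\|S_t-S^*_t\|_\square\le C\rho^L .
\]
In particular, under \eqref{eq:old} one may take $\rho=\tau/(2h)$. For $\epsilon\in(0,1)$ the error is then at most $C\epsilon$ as soon as $L\ge\log(1/\epsilon)/\log(2h/\tau)$.
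\end{theorem}
\begin{proof}
For a given game, the output depends only on $L$. We show by backward induction on $t$ that $\|S_t-S^*_t\|_\square=\Os(\rho^L)$ as $L\to\infty$.

Assume this for all times after $t$. By \eqref{eq:lyap}, $P^i_{t+1}$ is a fixed polynomial in the entries of the later gains, and its value at $K^*$ is $P^{i*}_{t+1}$. Polynomials are Lipschitz on bounded sets, so $\eta=\Os(\rho^L)$. (For $t=T-1$ we have $\eta=0$.) Hence $a(\gamma^*_P+\eta)\le\rho$ for all large $L$. For such $L$, applying \eqref{eq:K} to each of the $L$ updates gives
\[
e(K_t)\le\rho^Le(0)+\frac{b\eta}{1-\rho}=\Os(\rho^L).
\]
The covariance errors are $\Os(\rho^L)$ by \eqref{eq:Sigma}, which completes the induction. Finally, sum over the $T$ stages and enlarge the constant to cover the finitely many remaining values of $L$.
\end{proof}

By Theorem \ref{thm:ne} and Lemma \ref{lem:unique}, $S^*$ is the unique feedback NE, so Theorem \ref{thm:main} contains \cite[Theorem IV.2]{source}. The margin $c\epsilon$ is unnecessary because Assumption \ref{asm} is a strict inequality and the inherited error $\eta$ tends to zero. As in the statement of \cite{source}, the multiplicative constant is left unspecified and may depend on the horizon.

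\section{Conclusion \& Future Work}
Linear convergence of receding-horizon PO in regularized LQ games follows from the identity \eqref{eq:identity} and a geometric series. The perturbed stage games never have to be solved, since every iterate is compared with the true NE. The entropy penalty enters the error bound for the gains only through the shift from $R^i_t$ to $\bR^i_t$. A natural next question is which stability conditions on the closed-loop matrices $F^*_t$ make $C$ grow only linearly with the horizon.

\end{document}
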